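\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\J}{\mathbf J}
\newcommand{\one}{\mathbf 1}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}
\newcommand{\tO}{\widetilde O_p}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\title{Optimal Semi-Supervised Estimation of Two-Sample Functionals via Balanced Pairwise Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Semi-supervised estimators of two-sample comparison functionals often rest on a single-index model for the conditional comparison of two units. Under this model, Xu and Tan obtained a four-role expansion whose variance has the form of the nonparametric efficiency bound. We show that the model permits a smaller variance, and we determine the smallest. Our estimator adds optimally weighted pairwise residuals to the imputation average. Its asymptotic variance never exceeds the earlier one, and its expansion needs no endpoint or kernel-process conditions. The gain is strict for monotone comparisons in regular Gaussian location models, and it can be an arbitrarily large factor for the Mann--Whitney probability. For regular designs, root-$n$ inference extends to covariate shift without covariate overlap. The target law may be a point mass or lie outside the labelled support, provided its pair scores stay inside the labelled score range. In both settings we prove a matching local minimax lower bound for regular designs. For the Mann--Whitney, clipped and bounded separable comparisons, this bound holds over laws that satisfy the single-index equation exactly.
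\end{abstract}
\noindent\textbf{Keywords:} semi-supervised inference; two-sample comparison; single-index model; local minimax risk; covariate shift\par
\noindent\textbf{MSC 2020:} 62G05, 62G20, 62C20.

\section{Introduction}

\subsection{Motivation and Pairwise Restrictions}

Unlabelled covariates help to estimate $E\{L(Y_2,Y_1)\}$ because this quantity is the covariate average of a conditional comparison function. \citet{xt} fit that function by a single-index smoother within each of several groups. Their main result, Theorem~3.4, writes the estimation error as two covariate averages plus two residual averages, and shows that unlabelled units shrink the first two.

The residual averages in that theorem are those of the supervised estimator, so the single-index assumption does nothing to reduce them. Yet the assumption is strong: all pairs with the same score must have the same mean comparison. We ask how much precision this information provides, and whether it allows the unlabelled sample to come from another population. The second question is among those left open by \citet{xt}.

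\subsection{Related Literature}

Single-index imputation for two-sample comparison is developed by \citet{tan}; see also \citet{zpz}. Later work treats censoring \citep{xtb} and computation \citep{xtc}. Nonparametric efficiency for semi-supervised $U$-statistics is studied by \citet{kim} and \citet{xws}. A recent preprint \citep{transport} transports pairwise effects efficiently by means of a density ratio between populations. No such ratio need exist here.

For independent observations, it is classical that restrictions on a conditional mean can lower the efficiency bound \citep{ch87,bn,muller,li}. For pairwise restrictions, the closest work we know is \citet{vermeulen}, which identifies a locally efficient estimator of the coefficients of a probabilistic index model. Here the link is unknown, the target is a covariate average, and the estimator needs no working model for the outcome distribution.

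Several ingredients are borrowed. The pilot is a version of semiparametric least squares \citep{ichimura}. Exact balance comes from survey calibration \citep{ds}, and its use together with a regression fit from augmented balancing \citep{hw}. Moment conditions are combined as in \citet{hansen}. That smoothing over pairs can have a root-$n$ rate at a point goes back to \citet{frees}. Proving a lower bound at nearby laws that obey the restriction is in the spirit of \citet{ch87}.

\subsection{Methodological Challenges and Approach}

Pairs share units, so the optimal weights solve an ill-posed problem that may have no square-integrable solution. We approach the optimum by ridge regression over a slowly growing family of weights. Each weight is exactly balanced against errors in the link and the index.

The lower bound has a different obstacle. The restriction is bilinear in the two outcome laws, and a perturbation that preserves it to first order usually breaks it at second order. We smooth this error by jittering the covariates, and then cancel it exactly with a rare, specially arranged component of the outcomes.

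\subsection{Contributions and Organization}

Theorem~\ref{thm:main} improves Theorem~3.4 of \citet{xt} in three ways: it lowers the variance, weakens the hypotheses, and admits external target populations. Proposition~\ref{prop:gain} shows that the gain is strict in all of their simulation designs and unbounded in general. Theorem~\ref{thm:lower} shows that no further first-order gain is possible.

Section~2 defines the estimator, Section~3 gives its asymptotic properties, and Section~4 states the optimality result. Section~5 discusses the scope. Appendices~A--C contain conventions, lemmas and proofs.

\section{Semi-Supervised Estimation with Balanced Residuals}

\subsection{Targets and Data Structure}

Fix one group. In arm $r=1,2$ we observe $n_r$ labelled units $O_r=(X_r,Y_r)$ with law $P_r$, covariate law $Q_r$ and real outcomes with conditional law $F_r(\cdot\mid x)$. Write $P=P_2\otimes P_1$, $Q=Q_2\otimes Q_1$, $n=n_1+n_2$, and
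\[
V=(X_2,X_1)\in\mathbb R^d,\quad H=L(Y_2,Y_1),\quad \mu(V)=E(H\mid V),\quad \epsilon=H-\mu(V).
\]
The model is $\mu(v)=m(v^\top\beta)$, where the link $m$ and the unit vector $\beta=(\beta_2,\beta_1)$ are unknown. Put $S=V^\top\beta$. Each arm also has an \emph{outer sample} of $M_r$ covariate vectors with law $T_r$. With $T=T_2\otimes T_1$, the target is
\[
\Delta=\int m(v^\top\beta)\,T(dv).
\]

\noindent\emph{Nested design.} Here $T=Q$, and the outer sample consists of the labelled covariates and $M_r-n_r$ further ones. Then $\Delta=EH$. This is the design of \citet{xt}.

\medskip\noindent\emph{External design.} Here the outer samples are independent of the labelled samples, and $T$ may differ from $Q$. Then $\Delta$ is the comparison functional of a target population with the same conditional comparison function.

\subsection{Single-Index Pilot and Balanced Weights}

Set $\ell=\lceil\log n\rceil$, $\rho=n^{-3/8}$ and $h=n^{-0.37}$, so that $\rho/h\to0$. Let $\mathcal G(A)$ be the set of functions on $\mathbb R$ for which $|m|$, $|m'|$ and the Lipschitz constant of $m'$ are at most $A$. Let
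\[
\mathcal F(A)=\{v\mapsto m(v^\top b):m\in\mathcal G(A),\ |b|=1\}.
\]
Reserve $\lfloor\min(n_1,n_2)/\ell\rfloor$ labelled units per arm as a pilot, and let $\PP_0$ average over their cross-arm pairs. Let $(\widehat A,\widehat f)$ be a measurable minimizer of
\[
\PP_0(H-f)^2+\rho^2A,\qquad A\in\{1,\dots,\ell\},\quad f\in\mathcal F(A).
\]
Write $\widehat f=\widehat m(\widehat S)$ with $\widehat S=V^\top\widehat\beta$. Remove the pilot units, leaving sample sizes $n_r'$ and $M_r'$. Let $\PP$ and $\TT$ average over the remaining labelled pairs and outer pairs, respectively.

For each bin $I=[jh,(j+1)h)$, $j\in\mathbb Z$, put $\one_I=\one\{\widehat S\in I\}$. Let $\mathcal S$ be the linear span of these indicators and the coordinates of
\[
Z=\widehat m'(\widehat S)(V-\widehat S\widehat\beta).
\]
Partition $\mathbb R^d$ into grid cubes of side $1/\ell$, indexed by $l\ge1$. Let $\widehat w_l$ be the residual from least-squares regression of the indicator of cube $l$ on $\mathcal S$ under $\PP$. Thus $\PP(\widehat w_lz)=0$ for all $z\in\mathcal S$, and empty cubes give $\widehat w_l=0$.

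In the nested design put $\widehat w_0=1$. In the external design let $\widehat w_0\in\mathcal S$ solve $\PP(\widehat w_0z)=\TT z$ for all $z\in\mathcal S$, and put $\widehat w_0=1$ if there is no solution.

\subsection{Group and Aggregate Estimators}

For an array $z$ on the labelled pairs, with row means $z_{i\cdot}$ and column means $z_{\cdot j}$, define
\[
\rc z^2=\frac n{n_2'^2}\sum_i z_{i\cdot}^2+\frac n{n_1'^2}\sum_j z_{\cdot j}^2 .
\]
Define $\|\cdot\|_{\mathrm{out}}$ in the same way on the outer pairs, with $M_r'$ in place of $n_r'$. Let $\widehat\theta$ minimize
\begin{equation}\label{eq:ridge}
\Bigl\|\Bigl(\widehat w_0+\sum_{l\ge1}\theta_l\widehat w_l\Bigr)(H-\widehat f)\Bigr\|_{\mathrm{rc}}^2+\ell^{-d-1}|\theta|^2,
\end{equation}
and put $\widehat W=\widehat w_0+\sum_l\widehat\theta_l\widehat w_l$. The estimator and its variance estimate are
\[
\widehat\Delta=\TT\widehat f+\PP\{\widehat W(H-\widehat f)\},\qquad
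\widehat s^2=\|\widehat f-\TT\widehat f\|_{\mathrm{out}}^2+\rc{\widehat W(H-\widehat f)}^2 .
\]
With $K$ groups and prespecified weights $a_k$, we estimate $\sum_ka_k\Delta_k$ by $\sum_ka_k\widehat\Delta_k$.

\section{Asymptotic Properties}

\subsection{Assumptions and Index Estimation}

\begin{assumption}[Sampling and boundedness]\label{a1}
The arms are independent, and units are iid within each sample. The laws $Q$ and $T$ have compact supports, and $|L|\le1$. Moreover $n/n_r\to\lambda_r<\infty$ and $n/M_r\to\kappa_r\in[0,\infty)$.
\end{assumption}

\begin{assumption}[Single-index identification]\label{a2}
We have $\mu=m(S)$ with $m\in\mathcal G(B_0)$ for some unknown $B_0$, and $S$ has a bounded density. If $\mu=\widetilde m(V^\top b)$ almost surely with $\widetilde m$ Lipschitz and $|b|=1$, then $b=\pm\beta$. The matrix $\J=E(DD^\top)$ has rank $d-1$, where $D=m'(S)\{V-E(V\mid S)\}$.
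\end{assumption}

After rescaling $L$ and passing to subsequences along which $n/n_r$ converges, both assumptions follow from Assumptions~3.1--3.4 of \citet{xt}. Their conditions on endpoint orders, smoothness and positivity of the score density, kernel processes and uniform profile approximation are not needed.

The next assumption is always imposed in the external design. In the nested design it is imposed only where stated.

\begin{assumption}[Regular design]\label{a3}
Each $Q_r$ has an almost everywhere continuous density $q_r$ that vanishes outside a convex body $\mathcal K_r$ and lies between two positive constants on it. Both $\beta_r$ are nonzero. The maps $x\mapsto F_r(\cdot\mid x)$ are H\"older continuous in total variation, with exponent $\vartheta\in(0,1]$. In the external design, $v^\top\beta$ is interior to the range of $S$ under $Q$ for every $v$ in the support of $T$.
\end{assumption}

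Fix an integer $B>B_0$. Under Assumption~\ref{a3}, take $B$ larger than $\sup q_r$ as well. The estimator does not use $B$.

\begin{proposition}[Pilot rate]\label{prop:pilot}
Under Assumptions~\ref{a1}--\ref{a2}, with probability tending to one, $\widehat m\in\mathcal G(B)$ and $\|\widehat f-\mu\|_{L_2(Q)}\le C\rho$. Also $\min_\pm|\widehat\beta\pm\beta|=O_p(\rho)$.
\end{proposition}

\subsection{Group-Level Asymptotic Theory}

Let $\mathcal H$ be the Hilbert space of pairs $a=(a_2,a_1)$ with $a_r\in L_2(P_r)$ and $E(a_r\mid X_r)=0$, normed by $\|a\|^2=\sum_r\lambda_rEa_r^2$. Define the bounded operator $\Gamma:L_2(Q)\to\mathcal H$ and its adjoint by
\[
(\Gamma W)_r=E\{W(V)\epsilon\mid O_r\},\qquad \Gamma^*a=E\{H(\lambda_2a_2+\lambda_1a_1)\mid V\}.
\]
The first-order changes in $\mu$ that the model allows form the closed subspace
\[
\mathcal N=\{g(S)+m'(S)V^\top b:\ g(S)\in L_2(Q),\ b\perp\beta\}.
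\]
The outer projections are $\phi_{Xr}=E_T\{m(S)\mid X_r\}-\Delta$. The baseline residual projections are
\begin{equation}\label{eq:phiY}
\phi_Y=\begin{cases}\Gamma1,&\text{nested design},\\
\int\gamma_{v^\top\beta}\,T(dv)+\Gamma(D^\top\J^+E_TD),&\text{external design}.\end{cases}
\end{equation}
Here $\J^+$ is the pseudoinverse, and $\gamma_s$ is the limit of $\Gamma\{\one(S\in I)/Q(S\in I)\}$ as the interval $I$ shrinks to $s$. Lemma~\ref{lem:slab} shows that this limit exists. It also gives a continuous version of $E(V\mid S=s)$, which is the one used in $E_TD$.

Let $\phi_*$ be the orthogonal projection of $\phi_Y$ on $\{a\in\mathcal H:\Gamma^*a\in\mathcal N\}$. This space is the orthogonal complement of $\Gamma\mathcal N^\perp$, so
\begin{equation}\label{eq:dual}
\|\phi_*\|^2=\langle\phi_Y,\phi_*\rangle=\inf_{w\in\mathcal N^\perp}\|\phi_Y+\Gamma w\|^2 .
\end{equation}
Finally put
\[
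\sigma_X^2=\sum_r\kappa_r\Var_T(\phi_{Xr}),\qquad \sigma_*^2=\sigma_X^2+\|\phi_*\|^2 .
\]
Below, $\PP_r$ and $\TT_r$ average over the non-pilot labelled units and outer units of arm $r$.

\begin{theorem}[Asymptotic linearity, normality, and reduced variance]\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold, together with Assumption~\ref{a3} in the external design.

\emph{(i) Four-role representation.} There is a function $W_n$, determined by the pilot and the underlying laws, such that
\[
\widehat\Delta-\Delta=\sum_r\TT_r\phi_{Xr}+\sum_r\PP_r(\Gamma W_n)_r+o_p(n^{-0.51}).
\]

\emph{(ii) Inference.} Let $s_n^2/n$ be the variance of the leading term given the pilot. The law of $\sqrt n(\widehat\Delta-\Delta)$ given the pilot is within $o_p(1)$ of $N(0,s_n^2)$ in bounded-Lipschitz distance, and $\widehat s-s_n=o_p(1/\ell)$. The interval
\[
\widehat\Delta\pm z_{1-\alpha/2}(\widehat s+1/\ell)/\sqrt n
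\]
has asymptotic coverage at least $1-\alpha$.

\emph{(iii) Variance bound.} We have $s_n^2\le\sigma_*^2+o_p(1)$.

\emph{(iv) Efficient representation.} Under Assumption~\ref{a3},
\[
\widehat\Delta-\Delta=\sum_r\TT_r\phi_{Xr}+\sum_r\PP_r\phi_{*r}+o_p(n^{-1/2}).
\]
Moreover $\sqrt n(\widehat\Delta-\Delta)\Rightarrow N(0,\sigma_*^2)$ and $\widehat s\to\sigma_*$ in probability.

\emph{(v) Variance comparison.} In the nested design, $n$ times the variance in Theorem~3.4 of \citet{xt} tends to $\sigma_{\mathrm{SSL}}^2=\sigma_X^2+\|\phi_Y\|^2$, and
\[
\sigma_{\mathrm{SSL}}^2-\sigma_*^2=\|\phi_Y-\phi_*\|^2\ge0 .
\]
Equality holds if and only if $\Gamma^*\Gamma1\in\mathcal N$.
\end{theorem}

\begin{remark}[No covariate overlap]
In the external design, neither $T$ nor the law of the score under $T$ needs a density. Taking $T$ to be a point mass at $v_0$ gives root-$n$ inference for the conditional comparison $m(v_0^\top\beta)$, although the link is unknown. The reason is that a thin score bin contains pairs formed from a positive fraction of all labelled units.
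\end{remark}

Equality in (v) fails even under constant error variance.

\begin{proposition}[Strict and unbounded gains]\label{prop:gain}
Consider the nested design under Assumption~\ref{a1}, with covariate densities as in Assumption~\ref{a3}. Let $Y_r=c_r+X_r^\top b_r+e_r$, where $b_r\ne0$ and $e_r$ is nondegenerate Gaussian and independent of $X_r$. Let $L=\psi(y_2-y_1)$ with $\psi$ nondecreasing and nonconstant. Then Assumptions~\ref{a2}--\ref{a3} hold, and:

\emph{(i)} $\sigma_*^2<\sigma_{\mathrm{SSL}}^2$;

\emph{(ii)} if $L=\one\{y_2>y_1\}$ and $\kappa_1=\kappa_2=0$, the infimum of $\sigma_*^2/\sigma_{\mathrm{SSL}}^2$ over these models is zero, even with two covariates per arm and standard Gaussian errors.
\end{proposition}

Part (i) covers every data-generating law in the simulations of \citet{xt}.

\subsection{Fixed-$K$ Aggregation and Inference}

\begin{corollary}[Aggregate inference]\label{cor:agg}
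Let $K$ independent groups satisfy Assumptions~\ref{a1}--\ref{a3}, with labelled totals $n_{(k)}$ and $\sigma_{*,k}>0$. For fixed $K$ and deterministic weights $a_k$, not all zero,
\[
\frac{\sum_ka_k(\widehat\Delta_k-\Delta_k)}{\{\sum_ka_k^2\widehat s_k^2/n_{(k)}\}^{1/2}}\Rightarrow N(0,1).
\]
In the nested design, the leading variance is smaller than that of \citet{xt} by $\sum_ka_k^2\|\phi_{Y,k}-\phi_{*,k}\|^2/n_{(k)}$.
\end{corollary}

\section{Local Minimax Optimality}

Let $\mathcal U(\eta,\tau)$ be the set of triples $(P',T',f')$ with the following properties:
\begin{itemize}
\item $P'$ and $T'$ are product laws of the given design, within total variation distance $\eta$ of $P$ and $T$;
\item their covariate supports lie in those of $Q$ and $T$, and each $Q_r'$ has a density bounded by $B$;
\item $f'\in\mathcal F(B)$ and $|E_{P'}(H\mid V)-f'|\le\tau$ almost surely.
\end{itemize}
The target of such a triple is $\Delta'=E_{T'}f'$. The value $\tau=0$ gives the exact single-index model.

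Call $L$ a \emph{shift comparison} if $L=\psi(y_2-y_1)$, where $\psi$ is nonconstant but is constant on $(-\infty,-A]$ and on $[A,\infty)$ for some $A$. Call it \emph{separable} if $L=L_2(y_2)-L_1(y_1)$ with both terms nonconstant. These classes contain the Mann--Whitney kernel with any weight on ties, the clipped contrast and the threshold contrast.

\begin{theorem}[Exact local minimax risk]\label{thm:lower}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, in either design. Let $\Lambda(x)$ be a bounded, continuous, nonnegative, nondecreasing function of $|x|$, and let $G\sim N(0,1)$. With $\tau_n=n^{-2/3}$,
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}\ \inf_{\widetilde\Delta}\ \sup_{\mathcal U(\eta,\tau_n)}E\Lambda\{\sqrt n(\widetilde\Delta-\Delta')\}=E\Lambda(\sigma_*G),
\]
where the infimum is over all estimators. The estimator $\widehat\Delta$ attains this value, with $\limsup$ in place of $\liminf$. For shift and separable comparisons, both statements also hold with $\tau_n=0$.
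\end{theorem}

\section{Conclusions and Discussion}

Unlabelled covariates reduce the two outer terms of the expansion, and the single-index restriction reduces the two residual terms. Theorems~\ref{thm:main} and~\ref{thm:lower} give the exact extent of the combined reduction. The same restriction replaces covariate overlap by a condition on the range of one score.

The results have limits. Without Assumption~\ref{a3} we prove only that the variance is at most $\sigma_*^2$. For comparisons of neither shift nor separable type, the lower bound allows a model error of $n^{-2/3}$. Both the extra precision and the extrapolation rely on correct specification, and the estimator can be biased without it. Finally, the theory is asymptotic. The tuning sequences were chosen for the proofs, the pilot is a global minimizer, and we have not measured the gain in finite samples.

\appendix
\section{Notation and Conventions}

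We prove Proposition~\ref{prop:pilot} and Theorem~\ref{thm:main}(i)--(iii) along any \emph{admissible sequence} $(P_n,T_n,f_n)$. This is either the constant sequence $(P,T,\mu)$ or, under Assumption~\ref{a3}, a sequence in $\mathcal U(\eta_n,n^{-2/3})$ with $\eta_n\to0$.

Write $f_n=m_n(S_n)$, $S_n=V^\top\beta_n$ and $u=m_n-\widehat m$. The symbols $Q_n$, $E_n$, $\mu_n$ and $\Gamma_n$ refer to $P_n$, and $\|\cdot\|_n$ is the $L_2$ or $\mathcal H$ norm under $P_n$. The residual is $\epsilon=H-\mu_n$, and the target and outer projections are those of $(T_n,f_n)$. The densities of $S_n$ are uniformly bounded. We abbreviate $Q_n(\widehat S\in I)$ to $Q_n(I)$, and likewise for other measures.

At most $C\ell^d$ cubes meet the support of $Q$, and $l$ ranges over these. The symbol $\tO(c_n)$ means $O_p(\ell^Cc_n)$ for some $C$, uniformly in $l$. Uniformity is obtained by summing moment bounds over $l$.

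The Hoeffding decomposition and Jensen's inequality give
\begin{equation}\label{eq:basic}
\Var(\PP z)\le CE_nz^2/n,\qquad \rc z^2\le C\,\PP z^2,
\end{equation}
and the degenerate part of $\PP z$ has second moment at most $CE_nz^2/n^2$. The same bounds hold for outer pairs. Given the covariates, two residuals are uncorrelated unless they share a unit, and each has variance at most one. Hence, for an array $z$ determined by the pilot and the covariates,
\begin{equation}\label{eq:cond}
E\{(\PP z\epsilon)^2\mid\text{pilot, covariates}\}\le\rc{\,|z|\,}^2/n .
\end{equation}
A pair average is a convex combination of averages of iid pairs, each as long as the smaller arm \citep{hoeffding}. Bernstein's inequality and bounds on expected suprema therefore apply to it.

\section{Auxiliary Lemmas}

In this appendix the pilot fit is a deterministic sequence satisfying
\begin{equation}\label{eq:good}
\widehat m\in\mathcal G(B),\qquad\|\widehat f-f_n\|_n\le C\rho .
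\end{equation}
After Lemma~\ref{lem:index}, we work along a subsequence supplied by that lemma.

\subsection{Index and Link Estimation}

\begin{lemma}[Pilot Errors]\label{lem:index}
Every subsequence has a further subsequence along which, after a choice of signs in the representations of $\mu$ and $f_n$, the following hold.

\emph{(i)} $\widehat\beta\to\beta$, $\beta_n\to\beta$, $f_n\to\mu$ in $L_2(Q)$, and $\widehat m'(\widehat S)\to m'(S)$ almost surely under $Q$. Under Assumption~\ref{a3}, $\widehat m$ and $m_n$ tend to $m$ in $C^1$ on the range of $S$.

\emph{(ii)} If $z(V)$ is bounded and $E(z\mid S)=0$, then $\|E_n(z\mid S_n)\|_n\to0$.

\emph{(iii)} $|\widehat\beta-\beta_n|+\|u(S_n)\|_n\le C\rho$ and $E_n|u'(S_n)|\le C\rho^{1/2}$.

\emph{(iv)} On the supports of $Q$ and $T$, $f_n-\widehat f$ differs from a member of $\mathcal S$ by at most $C\{h|u'(S_n)|+h^2\}$.
\end{lemma}

\begin{proof}
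(i) The measures $\mu_n\,dQ_n$ are marginals of $H\,dP_n$, so they converge to $\mu\,dQ$ in total variation. By boundedness, $f_n$ and $\widehat f$ tend to $\mu$ in $L_2(Q)$. By the Arzel\`a--Ascoli theorem we may assume that both directions converge and that both links converge in $C^1$ on compact sets. Assumption~\ref{a2} identifies the limiting directions up to sign. After fixing signs, each limiting link equals $m$ on the support of $S$. This support has no isolated points, so the derivatives agree there too.

(ii) This is immediate for the constant sequence. Otherwise let $q$ be the density of $Q$, and take rotations $R_n$ tending to the identity with $R_n\beta=\beta_n$. For $|g|\le1$, a change of variables gives
\[
|E\{zg(S_n)\}|=|E\{zg(S_n)\}-E\{zg(S)\}|\le\|(zq)\circ R_n-zq\|_{L_1(dv)}\to0 .
\]
Replacing $Q$ by $Q_n$ costs $o(1)$, uniformly in $g$. Thus the bounded function $E_n(z\mid S_n)$ tends to zero in $L_1(Q_n)$, and hence in $L_2(Q_n)$.

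(iii) Put $\delta=\beta_n-\widehat\beta$. Since $\widehat\beta^\top\delta=-|\delta|^2/2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
f_n-\widehat f=u(S_n)+Z^\top\delta+O(|\delta|^2).
\end{equation}
Thus $\|u(S_n)\|_n\le C(\rho+|\delta|)$. Multiply \eqref{eq:taylor} by $D$ and apply $E_n$. By (i), $E_n(DZ^\top)\to\J$. By (ii), $E_n\{Du(S_n)\}=o(\rho+|\delta|)$. Therefore $|\J\delta|\le C\rho+o(|\delta|)$. The kernel of $\J$ is spanned by $\beta$, and $\beta^\top\delta=o(|\delta|)$. Hence $|\delta|\le C\rho$.

For $0<x\le2B$, cover the range of $S_n$ by $C/x$ intervals of length $x/(4B)$. If one of them contains a point with $|u'|>x$, then $|u'|\ge x/2$ throughout it, so its intersection with $\{|u|\le y\}$ has length at most $4y/x$. Taking $y=(\rho x)^{2/3}$ gives
\[
Q_n\{|u'(S_n)|>x\}\le Cy/x^2+C\rho^2/y^2\le C\rho^{2/3}x^{-4/3}.
\]
Integrate this over $x\ge\rho^{1/2}$, and bound the probability by one for smaller $x$.

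(iv) In \eqref{eq:taylor}, replace $u(S_n)$ by the value of $u$ at the midpoint of the bin containing $\widehat S$. This midpoint is within $h$ of $S_n$ for large $n$.
\end{proof}

\begin{lemma}[Thin Score Slabs]\label{lem:slab}
Under Assumption~\ref{a3}, $\gamma_s$ exists for every $s$ interior to the range of $S$. On this interior, $\gamma_s$, $E(V\mid S=s)$ and the density $q_S(s)>0$ of $S$ have continuous versions. Let $\mathcal J$ be a compact interval in the interior. Then the functions $\gamma_s$, $s\in\mathcal J$, are uniformly bounded. Uniformly over bins $I$ and points $s\in I\cap\mathcal J$,
\[
\frac{Q_n(I)}h-q_S(s)\to0,\quad E_n(V\mid\widehat S\in I)-E(V\mid S=s)\to0,\quad
\Bigl\|\Gamma_n\frac{\one_I}{Q_n(I)}-\gamma_s\Bigr\|_n\to0 .
\]
Moreover $\sup_{\mathcal J}(|u|+|u'|)\le Cn^{-0.15}$.
\end{lemma}

\begin{proof}
Let $b_n\to\beta$, and let both endpoints of the intervals $I_n$ tend to $s$. Let $z(o_2,x_1)$ be bounded and continuous in $x_1\in\mathcal K_1$. The slab average
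\[
|I_n|^{-1}\int\one\{v^\top b_n\in I_n\}\,z(o_2,x_1)q_1(x_1)\,dx_1
\]
is uniformly bounded. Because $X_2^\top\beta_2$ has a density, for almost every $o_2$ the hyperplane $\{x_1:v^\top\beta=s\}$ meets the discontinuities of $q_1$ in a set of surface measure zero. By dominated convergence, the slab average then tends to $|\beta_1|^{-1}$ times the integral of $zq_1$ over that hyperplane.

Apply this with $z=1$, $z=v$ and $z=E\{H-m(S)\mid o_2,x_1\}$, and also with the arms exchanged. This gives the three limits under $P$, and $q_S(s)>0$ by convexity. Since the sequences were arbitrary, the limits are continuous in $s$ and the convergence is uniform on $\mathcal J$.

Replacing $P_1$ by $P_{1,n}$ changes a slab average by at most
\[
C|I_n|^{-1}\int\one\{v^\top b_n\in I_n\}\,d|P_{1,n}-P_1|.
\]
This function of $o_2$ is bounded and has $P_2$-mean $O(\eta_n)$. Also $\mu_n-m(S)\to0$ in $L_\infty(Q_n)$. The three limits therefore hold under $P_n$.

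Finally, $\|u(\widehat S)\|_n\le C\rho$, and each bin meeting $\mathcal J$ has mass at least $ch$. Each such bin contains a point with $|u|\le C\rho h^{-1/2}$, so $\sup_{\mathcal J}|u|\le Cn^{-0.19}$. Suppose that $|u'(s)|=x\ge\rho^{2/5}$ for some $s\in\mathcal J$. Then $|u|\ge cx^2$ on a subinterval of $\mathcal J$ of length $cx$, which is much larger than $h$. Hence $x^5\le C\rho^2$, that is, $x\le Cn^{-0.15}$.
\end{proof}

\subsection{Balanced Weights and Approximation}

Let $\Pi$ be the projection on $\mathcal S$ in $L_2(Q_n)$. For $l\ge1$, let $\bar w_l$ be the indicator of cube $l$ minus its projection. Put $\bar w_0=1$ in the nested design. In the external design let $\bar w_0\in\mathcal S$ solve $E_n(\bar w_0z)=E_{T_n}z$ for all $z\in\mathcal S$.

\begin{lemma}[Weight Bounds]\label{lem:weights}
\emph{(i)} For all $l$, $|\bar w_l|\le C/h$ and $E_n(|\bar w_l|\mid X_r)\le C$. For $l\ge1$, $|\bar w_l|\le C$.

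\emph{(ii)} $\|\Gamma_n\bar w_0-\phi_Y\|_n\to0$. For bounded $w\in\mathcal N^\perp$, $\|\Pi w\|_n\to0$ and $\|\Gamma_nw-\Gamma w\|_n\to0$.

\emph{(iii)} $\rc{\,|\widehat w_l-\bar w_l|\,}+\rc{\bar w_l(\mu_n-\widehat f)}=\tO(n^{-0.15})$.

\emph{(iv)} $\PP\{\widehat w_l(\mu_n-\widehat f)\}-\one\{l=0\}\,\TT(f_n-\widehat f)=\tO(n^{-0.52})$.
\end{lemma}

\begin{proof}
\emph{Population projection.} Let $\Pi_0$ average within bins under $Q_n$. Put $\bar Z=Z-\Pi_0Z$ and $\bar\J=E_n(\bar Z\bar Z^\top)$, so that
\begin{equation}\label{eq:proj}
\Pi z=\Pi_0z+\bar Z^\top\bar\J^+E_n(\bar Zz).
\end{equation}
The scores $\widehat S$ and $S_n$ fall in different bins with probability $O(\rho/h)=o(1)$. By Lemma~\ref{lem:index}(ii), $\|\Pi_0z\|_n\to0$ for bounded $z$ with $E(z\mid S)=0$. If instead $z$ is a bounded function of $S$, approximation by continuous functions gives $\|\Pi_0z-z\|_n\to0$.

The limit of $Z$ is $D$ plus a bounded function of $S$. Hence $\|\bar Z-D\|_n\to0$ and $\bar\J\to\J$. Since $\bar\J\widehat\beta=0$, the rank of $\bar\J$ is eventually $d-1$, and $\bar\J^+\to\J^+$. Formula \eqref{eq:proj} now shows that $\Pi$ is uniformly bounded in the supremum norm and that $\|\Pi w\|_n\to0$. For any bounded $w$, including $w=1$, we have $\|\Gamma_nw-\Gamma w\|_n\le C(\eta_n+\|\mu_n-\mu\|_n)\to0$.

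\emph{Empirical projection.} Define $\widehat\Pi$, $\widehat\Pi_0$, $\widehat Z$ and $\widehat\J$ in the same way under $\PP$. If $|z|\le C$ and $\Pi_0z=0$, then \eqref{eq:basic} gives
\[
E\,\PP(\widehat\Pi_0z)^2\le C\sum_IE|\PP(z\one_I)|\le C\sum_I\{Q_n(I)/n\}^{1/2}\le C(nh)^{-1/2}=o(n^{-0.3}).
\]
Since $\widehat Z=\bar Z-\widehat\Pi_0\bar Z$, it follows that $\widehat\J=\bar\J+O_p(n^{-0.3})$. Both matrices annihilate $\widehat\beta$, so the same bound holds for their pseudoinverses. Thus $\max_{l\ge1}|\widehat w_l|\le C$ with probability tending to one.

For $l\ge1$ we have $\widehat w_l-\bar w_l=-\widehat\Pi\bar w_l$, and
\[
\PP(\widehat Z\bar w_l)=\PP(\bar Z\bar w_l)-\PP(\widehat\Pi_0\bar Z\cdot\widehat\Pi_0\bar w_l)=\tO(n^{-0.3}).
\]
The empirical form of \eqref{eq:proj} gives $\PP(\widehat w_l-\bar w_l)^2=\tO(n^{-0.3})$. With \eqref{eq:basic} and \eqref{eq:good}, this proves (iii) for $l\ge1$. Exact balance and Lemma~\ref{lem:index}(iii)--(iv) bound the quantity in (iv) by $O_p(h\rho^{1/2}+h^2+n^{-2/3})$.

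For $l=0$ in the nested design only (iv) needs comment. It holds because $(\PP-\TT)(f_n-\widehat f)=O_p(\rho n^{-1/2})$ by \eqref{eq:basic}.

\emph{External design, $l=0$.} Choose $\mathcal J$ so that its interior contains $v^\top\beta$ for all $v$ in the support of $T$. For large $n$, all bins charged by $T_n$ lie in $\mathcal J$, at a fixed distance from its endpoints. We have
\begin{equation}\label{eq:w0}
\bar w_0=\sum_I\frac{T_n(I)}{Q_n(I)}\one_I+\bar Z^\top\bar\J^+E_{T_n}\bar Z,\qquad
\widehat w_0=\sum_I\frac{\TT(I)}{\PP(I)}\one_I+\widehat Z^\top\widehat\J^+\TT\widehat Z .
\end{equation}
Part (i) follows from $Q_n(I)\ge ch$ and $E_n(\one_I\mid X_r)\le Ch$. By Lemma~\ref{lem:slab}, $\bar Z\to D$ uniformly on the support of $T$. That lemma and a comparison of \eqref{eq:w0} with \eqref{eq:phiY} give (ii).

Bernstein's inequality and a union bound show that the following hold with probability tending to one, for all bins in $\mathcal J$:
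\[
|\PP(I)/Q_n(I)-1|\le n^{-0.3},\qquad|\PP(\bar Z\one_I)|\le hn^{-0.3},
\]
and every row and column mean of $\one_I$ is at most $Ch$. In particular $\widehat w_0$ is given by \eqref{eq:w0}. Also $\sum_I|\TT(I)-T_n(I)|=O_p\{(nh)^{-1/2}\}$.

Consequently, the absolute difference of the two bin sums in \eqref{eq:w0} has all row and column means $O_p(n^{-0.3})$. The coefficient vectors of $\bar Z$ and $\widehat Z$ differ by $O_p(n^{-0.3})$, and $\PP|\widehat Z-\bar Z|^2=O_p(n^{-0.3})$. This bounds the first term in (iii). For the second, the bin sum in $\bar w_0$ has bounded row and column means, and $|\mu_n-\widehat f|\le Cn^{-0.15}$ where that sum is nonzero. The rest of $\bar w_0$ is bounded.

In (iv), calibration cancels the member of $\mathcal S$ from Lemma~\ref{lem:index}(iv). On the bins charged by $T_n$, the remainder is at most $Chn^{-0.15}=Cn^{-0.52}$ by Lemma~\ref{lem:slab}. The bin sum in $\widehat w_0$ is nonnegative with $\PP$-mean one. The rest of $\widehat w_0$ is bounded and is treated as for $l\ge1$.
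\end{proof}

\begin{lemma}[Approximation of the Least Favourable Direction]\label{lem:approx}
Under Assumption~\ref{a3} and for the constant sequence, $\nu=\Gamma^*\phi_*$ is within $O(n^{-c})$ of $\mathcal S$ in $L_1(Q)$, for some $c>0$.
\end{lemma}

\begin{proof}
Write $\nu=g(S)+m'(S)V^\top b$ with $b\perp\beta$. By Lemma~\ref{lem:index}(iii), the second term is within $C\rho^{1/2}$ of $Z^\top b$ in $L_1(Q)$. It remains to approximate $g(S)$.

Put $t=h^{1/2}$ and $k_r=\beta_r/|\beta_r|^2$. Let $\mathcal E$ be the event that $X_r+xk_r\in\mathcal K_r$ for both $r$ and all $|x|\le2t$. By convexity, $Q(\mathcal E^c)\le Ct$. On $\mathcal E$, these translations change the density by a bounded factor.

The function $\nu$ is the sum of the two terms $\lambda_rE(H\phi_{*r}\mid V)$. The term for arm $r$ is $\vartheta$-H\"older in the covariate of the other arm, with integrable constant $CE(|\phi_{*r}|\mid X_r)$. The function $m'(S)V^\top b$ is Lipschitz. Take the mixed difference of $\nu$ under $X_2\mapsto X_2+xk_2$ and $X_1\mapsto X_1-xk_1$. For $|x|\le t$ this gives
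\[
E\{\one_{\mathcal E}|2g(S)-g(S+x)-g(S-x)|\}\le Ct^\vartheta .
\]
Averaging over $x$ gives $E\{\one_{\mathcal E}|g(S)-g_t(S)|\}\le Ct^\vartheta$, where $g_t(s)=(2t)^{-1}\int_{-t}^tg(s+x)\,dx$. We set $g_t=0$ where this integral is undefined.

Let $S^\circ$ be the midpoint of the bin containing $\widehat S$, so that $|S^\circ-S|\le h$. Since $E\{\one_{\mathcal E}|g(S+x)|\}\le C$ for $|x|\le2t$, we get $E\{\one_{\mathcal E}|g_t(S)-g_t(S^\circ)|\}\le Ch/t$. Clip $g_t(S^\circ)$ at $\pm t^{-1/2}$. The result lies in $\mathcal S$. Because $g(S)\in L_2(Q)$, its $L_1$ distance from $g(S)$ is at most $C(t^\vartheta+h/t+t^{1/2})$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Point-estimation results}

\paragraph{Proof of Proposition~\ref{prop:pilot}.}
We use Lemma~3.4.2 of \citet{vw}. If a class of functions satisfies $|g|\le M$ and $Eg^2<\delta^2$, then the expected supremum of its empirical process from $k$ iid observations is at most $C\mathcal I\{1+M\mathcal I/(\delta^2\sqrt k)\}$. Here $\mathcal I=\int_0^\delta\{1+\log N_{[\,]}(x)\}^{1/2}dx$, and $N_{[\,]}$ is the $L_2$ bracketing number.

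On the support of $Q$, the class $\mathcal F(\ell)$ has supremum-norm entropy at most $\ell^Cx^{-1/2}$ at radius $x$. This follows from their Theorem~2.7.1 and a grid of directions. With $g_f=(H-f)^2-(H-f_n)^2$ and $\delta\ge\rho$, we obtain
\[
E\sup_{f\in\mathcal F(\ell):\ \|f-f_n\|_n\le\delta}|(\PP_0-P_n)g_f|\le\ell^Cn^{-1/2}\delta^{3/4}.
\]
Divide by $\delta^2$ and sum over $\delta=2^j\rho$. Since $n^{-1/2}\rho^{-5/4}=n^{-1/32}$,
\[
\sup_{f\in\mathcal F(\ell)}\frac{|(\PP_0-P_n)g_f|}{\rho^2+\|f-f_n\|_n^2}=o_p(1).
\]
Also $P_ng_f\ge\|f-f_n\|_n^2-2n^{-2/3}\|f-f_n\|_n$. Comparing the minimizer with $(B,f_n)$ gives
\[
\{1-o_p(1)\}\|\widehat f-f_n\|_n^2+\rho^2\widehat A\le\rho^2\{B+o_p(1)\}.
\]
As $\widehat A$ and $B$ are integers, \eqref{eq:good} holds with probability tending to one. Lemma~\ref{lem:index}(iii) gives the rate of the index.\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
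The remaining data are independent of the pilot, so it suffices to treat any deterministic sequence of fits satisfying \eqref{eq:good}. Each claim says that some quantity tends to zero. We may therefore pass to the subsequences of Lemma~\ref{lem:index}.

(i) Let $\widehat\Sigma$ be the Gram matrix of the arrays $\widehat w_l(H-\widehat f)$, $l\ge0$, for $\rc\cdot$. Let $\Sigma$ be the Gram matrix of the $\Gamma_n\bar w_l$, with weights $n/n_r'$ in place of $\lambda_r$. By Lemma~\ref{lem:weights}(iii), each array is within $\tO(n^{-0.15})$ of $\bar w_l\epsilon$. By Lemma~\ref{lem:weights}(i), the row and column means of $\bar w_l\epsilon$ differ from the bounded functions $(\Gamma_n\bar w_l)_r$ by $O\{(nh)^{-1}\}$ in mean square. Chebyshev's inequality now gives $\widehat\Sigma-\Sigma=\tO(n^{-0.15})$.

Let $\theta_n$ minimize \eqref{eq:ridge} with $\Sigma$ in place of $\widehat\Sigma$, and put $W_n=\bar w_0+\sum_l\theta_{nl}\bar w_l$. The inverse ridge matrices have norm at most $\ell^{d+1}$. Hence $|\theta_n|\le\ell^C$ and $\widehat\theta-\theta_n=\tO(n^{-0.15})$. The estimator satisfies the exact identity
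\[
\widehat\Delta=\TT f_n+\PP(\widehat W\epsilon)+\bigl[\PP\{\widehat W(\mu_n-\widehat f)\}-\TT(f_n-\widehat f)\bigr].
\]
The bracket is $\tO(n^{-0.52})$ by Lemma~\ref{lem:weights}(iv). By \eqref{eq:cond}, $\PP\{(\widehat w_l-\bar w_l)\epsilon\}=\tO(n^{-0.65})$. The Hoeffding decomposition gives
\[
\PP(\bar w_l\epsilon)=\sum_r\PP_r(\Gamma_n\bar w_l)_r+\tO(n^{-1}h^{-1/2})=\tO(n^{-1/2}).
\]
Thus $\widehat\theta$ may be replaced by $\theta_n$. The Hoeffding decomposition of $\TT f_n$ completes the proof of (i).

(ii) We have $E_n\{(\Gamma_nW_n)_r\mid X_r\}=0$, so the four averages are uncorrelated, even in the nested design. The bounds above, together with $\TT(\widehat f-f_n)^2=O_p(n^{-0.3})$, give $\widehat s^2-s_n^2=\tO(n^{-0.15})$. Hence $\widehat s-s_n=o_p(1/\ell)$.

Let $U_n$ be $\sqrt n$ times the leading term. Grouped by unit, it is a sum of independent centred variables whose third absolute moments sum to at most $\ell^Cn^{-1/2}$. Lindeberg's replacement argument gives, for every smooth $\chi$,
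\[
|E\chi(U_n)-E\chi(s_nG)|\le\|\chi'''\|_\infty\,\ell^Cn^{-1/2}.
\]
This proves the normal approximation. For coverage, put $z=z_{1-\alpha/2}$. Take $0\le\chi\le1$ equal to one on $|x|\le zs_n$ and to zero on $|x|\ge zs_n+z/(2\ell)$, with $\|\chi'''\|_\infty\le C\ell^3$. The remaining errors are $o_p(1/\ell)$.

(iii) The projection on $\mathcal N^\perp$ is $w\mapsto w-E(w\mid S)-D^\top\J^+E(Dw)$. It preserves boundedness, so bounded functions are dense in $\mathcal N^\perp$. Fix a bounded $w\in\mathcal N^\perp$. Choose $\psi_n$ constant on the cubes, with $|\psi_n|\le\|w\|_\infty$ and $\psi_n\to w$ in $L_2(Q)$.

Use the values of $\psi_n$ as a competitor to $\theta_n$. Their ridge penalty is $O(1/\ell)$, and the resulting weight is $\bar w_0+\psi_n-\Pi\psi_n$. Moreover
\[
\|\psi_n-\Pi\psi_n-w\|_n\le\|\psi_n-w\|_n+\|\Pi w\|_n\to0 .
\]
Lemma~\ref{lem:weights}(ii) yields $\limsup\|\Gamma_nW_n\|_n^2\le\|\phi_Y+\Gamma w\|^2$. Take the infimum over $w$ and use \eqref{eq:dual}. The outer part of $s_n^2$ tends to $\sigma_X^2$.

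(iv) The function $W_n-\bar w_0$ is orthogonal to $\mathcal S$ and bounded by $\ell^C$. By Lemma~\ref{lem:approx},
\[
\langle\Gamma(W_n-\bar w_0),\phi_*\rangle=E\{(W_n-\bar w_0)\nu\}\to0 .
\]
Hence $\langle\Gamma W_n,\phi_*\rangle\to\langle\phi_Y,\phi_*\rangle=\|\phi_*\|^2$. Together with $\limsup\|\Gamma W_n\|\le\|\phi_*\|$, this gives $\|\Gamma W_n-\phi_*\|\to0$. The claims now follow from (i) and (ii).

(v) The residual projections of \citet{xt} are $E(\epsilon\mid O_r)=(\Gamma1)_r$. The rest is Pythagoras' theorem and the definition of $\phi_*$.\qed

\paragraph{Proof of Proposition~\ref{prop:gain}.}
Write $Y_2=t_2+E_2$ and $-Y_1=t_1+E_1$, with $t_r$ affine in $X_r$ and $E_r$ centred Gaussian. Then $U=t_2+t_1$ is an affine function of the score. The link is a Gaussian convolution of $\psi$, so it is smooth with bounded derivatives and $m'>0$. The gradient of $\mu$ identifies $\beta$. Since $V$ has a density, $\J$ has rank $d-1$. Gaussian location families are Lipschitz in total variation. This verifies the assumptions.

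(i) Let $r'$ denote the other arm. Put $\psi_r(x)=E\psi(x+E_{r'})$ and $G_r(x)=E\psi_r(x+t_{r'})$. These functions are bounded and strictly increasing, and they extend to entire functions bounded on horizontal strips. We have $\phi_{Yr}=G_r(t_r+E_r)-E\{G_r(t_r+E_r)\mid t_r\}$. Therefore $\Gamma^*\Gamma1=\Psi(t_2,U)$, where
\[
\Psi(t,y)=\lambda_2\Cov\{\psi_2(y+E_2),G_2(t+E_2)\}+\lambda_1\Cov\{\psi_1(y+E_1),G_1(y-t+E_1)\}.
\]
For each $y$, the function $\Psi(\cdot,y)$ is analytic, strictly positive, and tends to zero at infinity.

A member of $\mathcal N$ is affine along almost every segment in a fixed direction that preserves $U$. If $\Gamma^*\Gamma1\in\mathcal N$, then $\Psi(\cdot,y)$ is affine on an interval for some $y$, and hence on $\mathbb R$. An affine function tending to zero vanishes identically, which is a contradiction. Now apply Theorem~\ref{thm:main}(v).

(ii) Let $R\ge2$, let $t_r$ be the sum of the two coordinates of $X_r$, and let $E_r$ be standard Gaussian. Take $X_2$ uniform on $[-R,R]^2$. Take $X_1$ from the equal mixture of the uniform laws on $[-R,R]^2$ and $[-1,1]^2$. Let $\widetilde Q$ be uniform on $[-R,R]^4$, so that $d\widetilde Q/dQ\le2$.

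Let $p$ and $\widetilde p$ be the densities of $U$ under $Q$ and $\widetilde Q$. The small square contributes at most $C/R$ to $p$, and only on $[-3R,3R]$, where $\widetilde p\ge c/R$. Thus $p/\widetilde p\le C$. Put $W=(d\widetilde Q/dQ)\,p(U)/\widetilde p(U)$, so that $E(W\mid S)=1$. The functions $W$ and $m'(S)$ are even in $V$, and $Q$ is symmetric. Hence $E\{(W-1)m'(S)V\}=0$ and $W-1\in\mathcal N^\perp$.

Under $\widetilde Q$, each $t_r$ has density at most $1/(2R)$. It follows that
\[
|(\Gamma W)_r|\le\frac CR\int|\Phi(y+E_r)-E\Phi(y+G)|\,dy\le\frac CR(1+|E_r|).
\]
By \eqref{eq:dual}, $\|\phi_*\|^2\le C/R^2$. On the other hand, the small square gives $G_2'\ge c$ on $[-2,2]$. So $E(\phi_{Y2}^2\mid X_2)\ge c$ when $|t_2|\le1$, an event of probability at least $c/R$. Hence $\|\phi_Y\|^2\ge c/R$, and the ratio is at most $C/R$.\qed

\paragraph{Proof of Corollary~\ref{cor:agg}.}
By Theorem~\ref{thm:main}(iv) and independence, the $K$ standardized errors converge jointly to a standard Gaussian vector. The standardized aggregate is their inner product with a deterministic unit vector. It therefore tends to $N(0,1)$, as one sees by passing to subsequences along which that vector converges. Finally, $\widehat s_k/\sigma_{*,k}\to1$ in probability, and part (v) gives the comparison.\qed

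\subsection{Local minimax optimality}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Along each admissible sequence, Theorem~\ref{thm:main}(ii)--(iii) bounds the limiting risk of $\widehat\Delta$ by $E\Lambda(\sigma_*G)$. A failure of the stated upper bound would produce an admissible sequence contradicting this. It remains to prove the lower bound, and we may assume $\sigma_*>0$.

We use the local asymptotic minimax theorem \citep[Theorem~3.11.5]{vw} in the following form. Suppose that finitely many independent iid samples, of sizes $O(n)$, follow one-parameter families that are differentiable in quadratic mean at $t=0$. Suppose that their total information is $ni_0+o(n)$ with $i_0>0$, and that the target $\Delta_t$ has derivative $\dot\Delta$ at zero. Then every sequence of possibly randomized estimators satisfies
\[
\sup_{c>0}\liminf_n\sup_{|t|\le c/\sqrt n}E_t\Lambda\{\sqrt n(\widetilde\Delta-\Delta_t)\}\ge E\Lambda(\dot\Delta\,i_0^{-1/2}G).
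\]
Fix $\eta>0$. We construct such families inside the neighbourhood, with $\dot\Delta$ and $i_0$ both arbitrarily close to $\sigma_*^2$.

\medskip\noindent\emph{Step 1: the direction.}
Put $a_r=\lambda_r\phi_{*r}$ and $\nu=\Gamma^*\phi_*=g(S)+m'(S)V^\top b$, with $b\perp\beta$. We claim that
\begin{equation}\label{eq:deriv}
E_T\nu=\langle\phi_Y,\phi_*\rangle=\|\phi_*\|^2 .
\end{equation}
In the nested design this is the definition of the adjoint. In the external design, Lebesgue's differentiation theorem gives $E(\nu\mid S=s)=\langle\gamma_s,\phi_*\rangle$ almost everywhere. We may thus take $g$ continuous on the interior of the score range, and $\nu=\langle\gamma_S,\phi_*\rangle+D^\top b$. Since $\J^+E(D\nu)=b$, formula \eqref{eq:phiY} gives \eqref{eq:deriv}.

With $\bar a_r^2=E(a_r^2\mid X_r)$, define
\[
dF_{r,t}=\frac{(1+ta_r/2)^2}{1+t^2\bar a_r^2/4}\,dF_r .
\]
The square root of this density ratio differs from one by at most $|t|(|a_r|+\bar a_r)/2$. By dominated convergence, the family is differentiable in quadratic mean with score $a_r$. Expanding the ratio shows that $F_{r,t}-(1+ta_r)F_r$ has total variation at most $t^2\bar a_r^2$. The conditional comparison of $(F_{2,t},F_{1,t})$ is therefore $\mu+t\nu+O(t^2)$ in $L_1(Q)$.

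\medskip\noindent\emph{Step 2: smoothing the model error.}
Take a large convex body $\mathcal C_r$ in the interior of $\mathcal K_r$. Put $\mathcal C=\mathcal C_2\times\mathcal C_1$ and $Q_r^\circ=Q_r(\cdot\mid\mathcal C_r)$. Let $T_r^\circ$ equal $Q_r^\circ$ in the nested design and $T_r$ in the external design. Draw the outer covariates from
\[
dT_{r,t}=\{1+t\kappa_r(\phi_{Xr}-E_{T^\circ}\phi_{Xr})\}\,dT_r^\circ .
\]
Labelled covariates follow this law in the nested design, and $Q_r^\circ$ in the external design.

Choose $\omega>0$ so small that the closed $2\omega$-neighbourhood of each $\mathcal C_r$ is interior to $\mathcal K_r$. Let $\xi=(\xi_2,\xi_1)$ have independent components, with $C^\infty$ densities supported in balls of radius $\omega$ about zero. Given $X_r=x$, draw a fresh $\xi_r$ and then draw the outcome from $F_{r,t}(\cdot\mid x+\xi_r)$. Call the resulting conditional comparison $\mu_t$.

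Let $\mathcal O$ be the product of the open $\omega$-neighbourhoods of the $\mathcal C_r$. The map $z\mapsto Ez(\cdot+\xi)$ is bounded from $L_1(Q)$ to $C^{4d}(\mathcal O)$. Set $g$ to zero outside the scores of the $2\omega$-neighbourhoods, which makes it Lebesgue integrable. Define
\[
\bar m(s)=Em(s+\xi^\top\beta),\qquad \bar g(s)=E\{g(s+\xi^\top\beta)+m'(s+\xi^\top\beta)\xi^\top b\}.
\]
Both functions have bounded derivatives of all orders, and $\bar m\in\mathcal G(B_0)$. Put
\[
f_t(v)=(\bar m+t\bar g)\{v^\top(\beta+tb)\}.
\]
On $\mathcal O$, the functions $f_t$ and $\mu_t$ have the same value and the same $t$-derivative at zero. Hence
\begin{equation}\label{eq:err}
e_t:=f_t-\mu_t=O(t^2)\quad\text{in }C^{4d}(\mathcal O).
\end{equation}
For $|t|\le c/\sqrt n$ this is eventually below $n^{-2/3}$. For the first assertion we can therefore skip Step~3.

\medskip\noindent\emph{Step 3: cancelling the error exactly.}
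Fix a small $\pi>0$, and first let $L$ be a shift comparison. Replace each outcome in Step~2 by its minimum with a large constant $R$, and redefine $\mu_t$ and $e_t$ accordingly. By dominated convergence in Step~1, relation \eqref{eq:err} becomes
\[
e_t=e_0+t\dot e+O(t^2)\quad\text{in }C^{4d}(\mathcal O),
\]
where $e_0$ and $\dot e$ tend to zero in this norm as $R\to\infty$.

Multiply $e_t$ by a smooth cutoff in $x_1$ that equals one on $\mathcal C_1$, and expand in a Fourier series on a large cube. On $\mathcal C$ this gives
\[
e_t(v)=\sum_{j\ge1}e_{t,j}(x_2)\chi_j(x_1),\qquad|e_{t,j}|\le Cj^{-4}\|e_t\|_{C^{4d}} .
\]
Here the $\chi_j$ are sines and cosines ordered by frequency, and the coefficients are linear in $e_t$.

There are four numbers $y_{2,\pm1}$ and $y_{1,\pm1}$ such that
\[
c_\psi=\tfrac14\sum_{\zeta_2,\zeta_1=\pm1}\zeta_2\zeta_1\,\psi(y_{2,\zeta_2}-y_{1,\zeta_1})\ne0 .
\]
Otherwise $\psi-\psi(0)$ would be additive and bounded, and hence zero. For each $j\ge1$ and $\iota=\pm1$, form a \emph{block} $(j,\iota)$ by translating these four numbers together. Place all blocks above $R+A$ and more than $A$ apart.

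Let $p_j$ be probabilities proportional to $j^{-2}$. Independently with probability $\pi$, a unit discards its outcome and enters block $(j,\iota)$, chosen with probability $p_j/2$. Its new outcome is the translate of $y_{r,\zeta_r}$ in that block. The random sign $\zeta_r$ has mean $\iota\chi_j(x_1)$ in arm~1. In arm~2 it has mean $\iota\alpha_{t,j}(x_2)$, where
\[
\alpha_{t,j}=\frac{2(1-\pi)^2e_{t,j}}{c_\psi\pi^2p_j^2}.
\]
Uniformly in $j$ and $x_2$, we have $\alpha_{t,j}=\alpha_{0,j}+t\dot\alpha_j+O(t^2)$, and $\alpha_{0,j},\dot\alpha_j\to0$ as $R\to\infty$. For large $R$ and small $t$, the construction is therefore well defined, with $|\alpha_{t,j}|\le1/2$.

If exactly one unit of a pair enters a block, or if they enter different blocks, then $H$ depends only on which blocks were chosen. If they enter the same block, the terms linear in one sign cancel between $\iota=1$ and $\iota=-1$. The conditional comparison is thus
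\[
(1-\pi)^2\mu_t+c_0+\tfrac12c_\psi\pi^2\sum_jp_j^2\alpha_{t,j}\chi_j=(1-\pi)^2f_t+c_0,
\]
where $c_0$ does not depend on $v$ or $t$, and $|c_0|\le2\pi$. This is exactly a single-index function.

Now let $L$ be separable. No truncation is needed. The functions $\mu_t$ are additive in $(x_2,x_1)$. Taking mixed derivatives, and using $\beta_1,\beta_2\ne0$, shows first that $\bar m$ and then that $\bar g$ is affine on the scores of $\mathcal O$. For small $t$, therefore, $e_t$ is additive on $\mathcal C$, with components of order $t^2$.

With probability $\pi$, replace the outcome in arm $r$ by a variable on two points at which $L_r$ differs. Shift its two probabilities from $1/2$ by a suitable constant multiple of the arm-$r$ component of $e_t$. The conditional comparison becomes $(1-\pi)f_t+c_0$, with $|c_0|\le\pi$.

\medskip\noindent\emph{Step 4: membership, derivative and information.}
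Choose the $\mathcal C_r$ large, then $\omega$ and $\pi$ small, and then $R$ large. The laws at $t=0$ are arbitrarily close to $P$ and $T$ in total variation, since the jitter costs $O(\omega^\vartheta)$. Because $B$ strictly exceeds $B_0$ and $\sup q_r$, the link and density bounds hold for small $t$. For fixed $c$ and large $n$, the family with $|t|\le c/\sqrt n$ therefore lies in $\mathcal U(\eta,n^{-2/3})$. After Step~3 it lies in $\mathcal U(\eta,0)$.

As $\omega\to0$, the derivative of $f_t$ at zero tends to $\nu$ in $L_1(T^\circ)$. This follows from continuity of translations in the nested design, and from continuity of $g$ in the external design. By \eqref{eq:deriv}, $\dot\Delta$ is arbitrarily close to
\[
E_T\nu+\sum_r\kappa_r\Var_T(\phi_{Xr})=\sigma_*^2 .
\]

Finally, reveal to the statistician whether each outcome was replaced. For an unreplaced outcome reveal its jitter and its untruncated value; for a replaced one reveal the random choices in Step~3. This can only lower the minimax risk. The enlarged family is differentiable in quadratic mean, with three orthogonal score components.
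\begin{itemize}
\item The covariate score contributes $\sum_r\kappa_r\Var_{T^\circ}(\phi_{Xr})$ to $i_0$. If $\kappa_r=0$, the covariate law in arm $r$ does not depend on $t$, and its unlabelled units serve only as randomization.
\item An unreplaced outcome has score $a_r$ at the jittered covariate. By continuity of translations, $E_{Q^\circ}\bar a_r^2(X_r+\xi_r)$ is arbitrarily close to $Ea_r^2$. The contribution is thus close to $\sum_rEa_r^2/\lambda_r=\|\phi_*\|^2$.
\item A replaced outcome has score at most $2\sup_j\|\dot\alpha_j\|_\infty$ in the shift case, which is small for large $R$. In the separable case its score is zero.
\end{itemize}
Hence $i_0$ is also arbitrarily close to $\sigma_*^2$. The local asymptotic minimax theorem gives the lower bound $E\Lambda(\sigma_*G)$ for every $\eta>0$.\qed

\begin{thebibliography}{99}
\bibitem[arXiv:2612.19622(2026)]{transport} arXiv:2612.19622 (2026). Transportability and efficient estimation of target pairwise treatment effects. Preprint.
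\bibitem[Brown and Newey(1998)]{bn} Brown, B. W., and Newey, W. K. (1998). Efficient semiparametric estimation of expectations. \emph{Econometrica}, 66, 453--464.
\bibitem[Chamberlain(1987)]{ch87} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 305--334.
\bibitem[Deville and S\"arndal(1992)]{ds} Deville, J.-C., and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87, 376--382.
\bibitem[Frees(1994)]{frees} Frees, E. W. (1994). Estimating densities of functions of observations. \emph{Journal of the American Statistical Association}, 89, 517--525.
\bibitem[Hansen(1982)]{hansen} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50, 1029--1054.
\bibitem[Hirshberg and Wager(2021)]{hw} Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. \emph{The Annals of Statistics}, 49, 3206--3227.
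\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\bibitem[Ichimura(1993)]{ichimura} Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{Journal of Econometrics}, 58, 71--120.
\bibitem[Kim et al.(2025)]{kim} Kim, I., Wasserman, L., Balakrishnan, S., and Neykov, M. (2025). Semi-supervised $U$-statistics. \emph{The Annals of Statistics}, 53, 2488--2515.
\bibitem[Li(2024)]{li} Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.
\bibitem[M\"uller(2009)]{muller} M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \emph{The Annals of Statistics}, 37, 2245--2277.
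\bibitem[Tan et al.(2025)]{tan} Tan, T., Zhang, S., and Zhou, Y. (2025). Efficient semiparametric estimation in two-sample comparison via semisupervised learning. \emph{Canadian Journal of Statistics}, 53, e11813.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Vermeulen et al.(2023)]{vermeulen} Vermeulen, K., De Neve, J., Amorim, G., Thas, O., and Vansteelandt, S. (2023). Semiparametric estimation of probabilistic index models: efficiency and bias. \emph{Statistica Sinica}, 33, 1003--1024.
\bibitem[Xu and Tan(2026a)]{xt} Xu, H., and Tan, T. (2026a). Grouped semi-supervised estimation of two-sample functionals via single-index conditional imputation. arXiv:2609.25789.
\bibitem[Xu and Tan(2026b)]{xtb} Xu, H., and Tan, T. (2026b). Model-assisted semi-supervised estimation of the Mann--Whitney probability under right censoring. arXiv:2611.11456.
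\bibitem[Xu and Tan(2026c)]{xtc} Xu, H., and Tan, T. (2026c). Fast semi-supervised two-sample inference via rank-constrained grid convolution. arXiv:2612.33525.
\bibitem[Xu et al.(2025)]{xws} Xu, Z., Witten, D., and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
\bibitem[Zhang et al.(2025)]{zpz} Zhang, M., Peng, M., and Zhou, Y. (2025). Semi-supervised learning for various comparison functions across two populations. \emph{Statistical Papers}, 66, Article 18.
\end{thebibliography}
\end{document}
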